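# The Taut String Estimator of a Brownian Signal: Exact Laws and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The taut string estimator is the derivative of the shortest path through a tube around the integrated data. We ask where in the tube this path runs when the signal itself is as rough as Brownian motion. For a tube around two-sided integrated Brownian motion, the relative position of the string is shown to be Beta(1/3, 1/3) distributed, and its joint law with the pointwise error is given explicitly. The derivative of the string is a renewal staircase whose law is expressed through a Painlevé III transcendent. For locally Brownian signals, iid noise of finite variance and a tube radius proportional to $n^{-1/2}$, we deduce the limit law of the $W^{-1,p}$-error and, under a Besov condition, exact constants for the $L^p$-error and the number of local extremes. For such signals, the root-$n$ bias of plug-in state recovery disappears whenever the recovery map has a compact Fréchet derivative.

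**Key words:** taut string estimator; total variation denoising; integrated Brownian motion; Painlevé III; inverse problems

**MSC (2020):** 62G08, 62G20, 60J65, 60K15, 34M55

## 1 Introduction

Let $\mu\colon[0,1]\to\mathbb R$ be a bounded measurable signal, for instance the output $\mathcal A(x)$ of a forward operator at an unknown state $x$. Suppose we observe

$$y_k=n\int_{(k-1)/n}^{k/n}\mu(t)\,\mathrm dt+\sigma\varepsilon_k\quad\text{for }1\le k\le n,\tag{1.1}$$

where $\sigma>0$ and the $\varepsilon_k$ are iid with mean zero and variance one. Let $Y_n$ be the polygon through the points $(k/n,(y_1+\dots+y_k)/n)$, $0\le k\le n$. Fix $C>0$ and put $\lambda_n=C\sigma n^{-1/2}$. The taut string $S_n$ is the function with the shortest graph that has the same endpoints as $Y_n$ and satisfies $|S_n-Y_n|\le\lambda_n$. Its right derivative $\hat\mu_n$ is the estimator of Davies and Kovac [8], also known as total variation denoising [10, 16].

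Kim, Pokojovy and Wan [11] use $\hat\mu_n$ as the first step in recovering $x$. They measure its error in $W^{-1,p}$, which we take to be the completion of $L^p(0,1)$ under $\|f\|_{-1,p}=\|\int_0^\cdot f\|_{L^p}$. For piecewise Hölder signals with exponent above $1/2$, they bound $\sqrt n\,\|\hat\mu_n-\mu\|_{-1,p}$ asymptotically by $\sigma(C+\|W\|_{L^p})$, where $W$ is a Wiener process. Behind this bound is the decomposition

$$\sqrt n\,(S_n-M)=\sigma(W_n+CZ_n)+O(n^{-1/2}),\qquad Z_n:=\frac{S_n-Y_n}{\lambda_n}.\tag{1.2}$$

Here $M=\int_0^\cdot\mu$, the remainder is uniform, and $W_n$ is the Donsker polygon of the errors.

The bound uses only $|Z_n|\le1$. To find the actual error, and the bias passed on to the state, one has to know *where in its tube the string runs*. At points where $\mu$ has a nonzero derivative, the string clings to a wall. At the excluded exponent $1/2$, which is the regularity of systems driven by white noise, it moves rapidly between the walls. We show that this case is exactly solvable.

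I) For a Brownian signal, the position in the tube has density proportional to $(1-z^2)^{-2/3}$. Position and pointwise error are explicit functions of four independent gamma variables (Theorem 2.2).

II) The whole denoised path is a renewal staircase governed by the radial sinh-Gordon equation, a form of Painlevé III (Theorem 2.5). The constant

$$\kappa=\frac{2\pi\,3^{1/3}}{\Gamma(1/6)^2}\approx0.2925$$

is the mean squared error at unit radius, and local extremes occur with intensity $\kappa^2$.

III) These laws give the asymptotics in model (1.1) for locally Brownian signals, a class containing almost every path of a nondegenerate Itô process. In particular, $Z_n$ tends weakly to zero, so roughness removes a bias that is present for smooth signals (Theorems 3.2 and 3.3).

Pointwise limit laws for the estimator were obtained by Mammen and van de Geer [16] for locally increasing signals, and recently by Ghoshal, Goswami and Chatterjee [9] for piecewise constant ones. The string accompanying a Wiener process, which corresponds to pure noise, was studied by Lifshits and Setterqvist [15]. Schertzer [20] found its renewal structure, and Lifshits and Podchishchailov [14] found the law of its slope. Our tube surrounds the *integral* of a Wiener process. For this case, the only earlier result we know is the qualitative staircasing theorem of Briani et al. [6].

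The nearest exact results concern one obstacle. Carraro and Duchon [7] and Bertoin [2] solved Burgers' equation with Brownian data, which amounts to describing a convex minorant by a subordinator. The idea of seeking a closed evolution equation for the law comes from that literature; see also [18]. We also use the exit probability of integrated Brownian motion from an interval, which is known [4, 12] and is rederived below in the form we need.

The paper is organized as follows. Section 2 establishes the exact laws. Section 3 transfers them to model (1.1) and to state recovery, and Section 4 gives examples. The Appendix contains two deterministic lemmas on the double obstacle problem.

## 2 Taut Strings for Brownian Signals

### 2.1 The Stationary String

Let $F$ be continuous on an interval and let $\lambda>0$. A continuous function $S$ with $|S-F|\le\lambda$ is a *$\lambda$-string* for $F$ if it is locally convex on $\{S>F-\lambda\}$ and locally concave on $\{S<F+\lambda\}$. Shortest paths have this property, since otherwise a small chord would shorten them. We write $S'$ for the right derivative.

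The positive part of the measure $S''$ is supported on the upper wall $\{S=F+\lambda\}$, and its negative part on the lower wall. A *plateau* is a gap between two points of $\operatorname{supp}S''$ that lie on opposite walls. Plateaus are the interior local extremes of $S'$. Put $D_S(t)=1/\ell$ if $t$ lies in a plateau of length $\ell$, and $D_S(t)=0$ otherwise. Thus $\int D_S$ counts local extremes.

Let $B$ be a two-sided standard Brownian motion with $B(0)=0$, and let $I(t)=\int_0^tB$. The second differences $I(2j+2)-2I(2j+1)+I(2j)$ are iid nondegenerate Gaussian variables. Hence, almost surely, $I$ is not within bounded distance of an affine function on any half-line. By Lemma A.2, it has a unique $1$-string $S$ on $\mathbb R$. Uniqueness implies that $(S-I,S'-B)$ is stationary. We set

$$Z=S(0),\qquad V=S'(0).$$

Since $S$ has only countably many corners, stationarity shows that it is almost surely differentiable at $0$.

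**Lemma 2.1.** *Almost surely, $\operatorname{supp}S''=\{|S-I|=1\}$.*

*Proof.* Suppose a contact point lies in a gap of $\operatorname{supp}S''$. The gap is bounded, and its endpoints are contact points too. Let $g$ be the affine function equal to $S$ on the gap. By local convexity or concavity at the endpoints, there are disjoint compact rational intervals $J_1,J_2,J_3$ and signs $e_j$ with

$$\max_{J_j}e_j(g-I)=1\quad\text{for }j=1,2,3.$$

Fix the intervals and signs. The first two conditions determine $g$, because the difference of two solutions must vanish somewhere in each of $J_1$ and $J_2$.

Take $\chi\in C_c^\infty$ equal to $0$ on $J_1\cup J_2$ and to $1$ on $J_3$. Modulo affine functions, $I=I^\perp+N\chi$, where $N=\int\chi''\,\mathrm dB/\|\chi''\|_{L^2}^2$ is Gaussian and independent of $I^\perp$. Given $I^\perp$, the third condition holds for at most one value of $N$. A countable union finishes the proof. □

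### 2.2 Position in the Tube and Pointwise Error

All gamma variables below have unit scale.

**Theorem 2.2.** *Let $G_1,\dots,G_4$ be independent gamma variables of shape $1/6$, with sum $\Sigma$. Then*

$$(Z,V^3)\overset d=\left(\frac{G_1-G_2+G_3-G_4}{\Sigma},\ \frac{9(G_1G_4-G_2G_3)}{\Sigma}\right).\tag{2.1}$$

*In particular, $(1+Z)/2$ is Beta(1/3, 1/3) distributed, and $V/(1-Z^2)^{1/3}$ is independent of $Z$. For $p>0$,*

$$m_p:=\mathbf E|V|^p=\frac{2\pi\,\Gamma(p+1)\,\Gamma\big(\frac{p+1}6\big)^2}{3^{1/2+p/3}\,\Gamma\big(\frac16\big)^2\,\Gamma\big(\frac{2p+2}3\big)\,\Gamma\big(\frac{p+2}6\big)\,\Gamma\big(\frac{p+6}6\big)}.\tag{2.2}$$

*Thus $\mathbf EZ=0$, $\mathbf EZ^2=3/5$ and $\mathbf EV^2=\kappa$.*

*Proof.* We represent $(Z,V)$ as the intersection of two independent monotone curves, and then replace these curves by simpler ones.

*Step 1: Shooting.* For $|z|<1$ and $v\in\mathbb R$, call $(z,v)$ *high* if the path

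$$X(u)=z+vu-I(u),\quad u\ge0,$$

hits $1$ before $-1$. This property is preserved when $z$ or $v$ increases. Let $R(z)$ be the infimum of the slopes $v$ for which $(z,v)$ is high. It is finite.

Locally in $(z,v)$, the hitting times of $\{\pm1\}$ lie in an interval $[T_1,T_2]\subset(0,\infty)$. Comparing two lines that cross at time $T_2$, or at time $T_1$, gives

$$(z'-z)/T_2\le R(z)-R(z')\le(z'-z)/T_1$$

for nearby $z<z'$. So $R$ is continuous and strictly decreasing. Define $-L$ in the same way from $u\mapsto I(-u)$. Then $L$ is an independent copy of $-R$.

Let $Z<z<1$, and let $T$ be the hitting time for $(z,V)$. The function $S(u)-z-Vu$ starts negative with slope zero. While it is negative and $u<T$, we have $S<I+1$, so it is concave and therefore nonincreasing. It is thus negative at $T$. Hence $X(T)>S(T)-I(T)\ge-1$, and $(z,V)$ is high.

Applying this argument also after reflection in space and in time, we obtain

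$$R\le V\le L\ \text{ on }(Z,1),\qquad L\le V\le R\ \text{ on }(-1,Z).$$

If the graphs of $R$ and $L$ meet, they therefore meet at $(Z,V)$.

*Step 2: Only one-dimensional marginals matter.* The graphs meet with probability

$$\lim_{z\uparrow1}\mathbf P\big(R(z)<L(z)\big)-\lim_{z\downarrow-1}\mathbf P\big(R(z)<L(z)\big).$$

Fix $v$ and put $\rho=\inf\{y:R(y)<v\}$ and $\rho'=\inf\{y:L(y)>v\}$, with $\inf\emptyset=1$. For $|y|<1$, we have $\{\rho<y\}=\{R(y)<v\}$ and $\{\rho'<y\}=\{L(y)>v\}$.

When the graphs meet, $Z<z$ is equivalent to $R(z)<L(z)$, and $V<v$ is equivalent to $\rho<\rho'$. Splitting according to whether $L(z)\le v$ gives the disjoint union

$$\{Z<z,\ V<v\}=\{R(z)<L(z)\le v\}\cup\{\rho<\rho'<z\}.$$

By independence, all these probabilities depend only on the one-dimensional marginals of $R$ and $L$. We may therefore use any independent pair of continuous curves, strictly decreasing and strictly increasing respectively, that has the same marginals and meets almost surely.

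*Step 3: The marginals.* First let $v=0$. Sampled at the inverse local time of $B$ at zero, $I$ is a symmetric stable process of index $1/3$ [3]. Points are polar for this process and for its left limits, and $I$ is monotone on each excursion of $B$. So $X$ and the sampled process leave $(-1,1)$ on the same side.

By [5], a symmetric $\alpha$-stable process started at $z$ exits upwards with probability $\mathbf P(2\beta-1<z)$, where $\beta$ is Beta$(\alpha/2,\alpha/2)$. Here $\beta$ is Beta(1/6, 1/6).

For $v\ne0$, the path $X$ is monotone until $v-B$ first vanishes. Its displacement at that time is distributed as $2v^3/(9\gamma)$, where $\gamma$ is gamma of shape $1/3$ [13]. The strong Markov property gives

$$\mathbf P\big((z,v)\text{ is high}\big)=\mathbf P\big(2\beta-1<z+2v^3/(9\gamma)\big)$$

with $\beta$ and $\gamma$ independent. Since $(\gamma\beta,\gamma(1-\beta))\overset d=(G_1,G_2)$, it follows that

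$$R(z)^3\overset d=\tfrac92\big((1-z)G_1-(1+z)G_2\big),\qquad L(z)^3\overset d=-\tfrac92\big((1-z)G_3-(1+z)G_4\big).$$

The real cube roots of the right-hand sides form a pair as in Step 2. Their intersection is given by (2.1).

*Step 4: Moments.* The variables $\Sigma$, $\beta_0=(G_1+G_3)/\Sigma$, $\beta_1=G_1/(G_1+G_3)$ and $\beta_2=G_2/(G_2+G_4)$ are independent, and (2.1) reads

$$Z=2\beta_0-1,\qquad V^3=9\beta_0(1-\beta_0)\,\Sigma\,(\beta_1-\beta_2).$$

This proves the assertions on $Z$ and on independence. Selberg's integral in two variables gives

$$\mathbf E|\beta_1-\beta_2|^a=\frac{\Gamma(\frac13)^2\,\Gamma(\frac16+\frac a2)^2\,\Gamma(1+a)}{\Gamma(\frac16)^2\,\Gamma(\frac13+\frac a2)\,\Gamma(\frac13+a)\,\Gamma(1+\frac a2)}.$$

Take $a=p/3$ and multiply by $9^a\,\mathbf E(\beta_0(1-\beta_0))^a\,\mathbf E\Sigma^a$. The triplication formula for $\Gamma$ then yields (2.2). □

### 2.3 A Solvable Discrete Model

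**Definition 2.3.** Let $k>0$. Suppose that $\psi-k$ is the Laplace exponent of a subordinator $\Xi$, and that $\varphi/k$ is the Laplace transform of a positive random variable $\ell$. Let $H$ be exponential with rate $k$, and take $\Xi,\ell,H$ independent. A *cycle* is the path

$$u\mapsto\min\big\{H,\ \inf\{y:\Xi(y)>u\}\big\},\qquad0\le u<\Xi(H)+\ell.$$

It climbs by $H$ and then rests on a plateau of length $\ell$. Its duration has Laplace transform $\varphi/\psi$, and we assume its mean is finite.

A *$(\psi,\varphi)$-staircase* is the stationary concatenation of independent cycles with alternating directions, considered up to an additive constant. As usual, the cycle covering the origin is length-biased, is uniformly positioned, and has a fair random direction.

**Proposition 2.4.** *Let $(\xi_i)_{i\in\mathbb Z}$ be iid with density $\frac12e^{-|\xi|}$, and let $U$ be independent and uniform on $(0,1)$. Let $F$ be piecewise linear with slope increments $\xi_i$ at the points $i+U$. Then the derivative of its $\lambda$-string is a $(\psi,\varphi)$-staircase with*

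$$\psi=\sqrt{1-e^{-s}}\,\cosh\theta,\qquad\varphi=\sqrt{1-e^{-s}}\,\sinh\theta.$$

*The function $\theta(\lambda,s)>0$ decreases in both variables and satisfies*

$$\partial_s\partial_\lambda\theta=4\sqrt{1-e^{-s}}\,\sinh\theta.\tag{2.3}$$

*Proof.* We work on the unshifted lattice and write $\Delta u_i=u_{i+1}-2u_i+u_{i-1}$. For $\ell\ge1$ and signs $e,e'$, set $u_0=e\lambda$, $u_\ell=e'\lambda$ and

$$w_{ee'}(\ell)=\frac{\ell}{2^\ell}\int_{(-\lambda,\lambda)^{\ell-1}}\exp\Big(-|u_1-u_0|-\sum_{i=1}^{\ell-1}|\Delta u_i|-|u_\ell-u_{\ell-1}|\Big)\,\mathrm du.\tag{2.4}$$

Put $a_\ell=w_{++}(\ell)=w_{--}(\ell)$ and $b_\ell=w_{+-}(\ell)=w_{-+}(\ell)$. Let $a(x)$ and $b(x)$ be their generating functions, and let $\mathbf w=\begin{pmatrix}a&b\\b&a\end{pmatrix}$.

*Step 1: Factorization.* First repeat $N$ consecutive variables $\xi_i$ periodically. Their sum is almost surely nonzero, so Lemma A.2 gives a unique string $S$, and $u=S-F$ is $N$-periodic. The string is affine on each lattice cell, since an interior contact forces $u$ to be constant on that cell. Its slope increments $\nu_i$ are characterized by

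$$\xi_i=\nu_i-\Delta u_i,\qquad|u_i|\le\lambda,\qquad u_i=\lambda\operatorname{sign}\nu_i\ \text{ if }\nu_i\ne0.$$

Call $i$ a *knot* if $\nu_i\neq0$, and call the interval between successive knots a *block*. There is at least one knot per period.

Fix the knots and their signs. Use as coordinates $\nu_i$ at the knots and $u_i$ elsewhere. The linear map from these coordinates to $\xi$ is block triangular. Each block of length $\ell$ contributes the determinant of the Dirichlet Laplacian on $\ell-1$ sites, which is $\ell$. At a knot, $u_i$ lies on a wall, so that

$$|\xi_i|=|\nu_i|+|u_i-u_{i-1}|+|u_{i+1}-u_i|.$$

Thus the density of $\xi$ factorizes. After integrating out $u$, the joint law of knots, signs and jump sizes is

$$\prod_{\text{blocks}}w_{ee'}(\ell)\prod_{\text{knots}}e^{-|\nu_i|}\,\mathrm d\nu_i.\tag{2.5}$$

*Step 2: A conservation law.* The total mass of (2.5) is one. Counting configurations with a marked knot, and writing $[x^N]$ for coefficient extraction, we get

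$$1=\sum_{m\ge1}\frac Nm\,[x^N]\operatorname{tr}\mathbf w(x)^m\quad\text{for all }N\ge1.$$

In particular, $a_\ell,b_\ell\le1$. The identity says that $-\log\det(\mathbf 1-\mathbf w)=-\log(1-x)$ as power series. Hence

$$(1-a)^2-b^2=1-x\quad\text{for }0\le x<1.\tag{2.6}$$

By continuity, $1-a>0$. Letting $x\uparrow1$ gives $a(1)+b(1)=1$ and $a'(1)+b'(1)=1/(2b(1))$.

*Step 3: Removing the periodicity.* Prescribe a knot at a given site and finitely many subsequent blocks, of total length $j<N$, with all their signs. By (2.5), the probability of this event is the product of the block weights times an entry of

$$[x^{N-j}](\mathbf 1-\mathbf w)^{-1}=[x^{N-j}]\,\frac1{1-x}\begin{pmatrix}1-a&b\\b&1-a\end{pmatrix}.$$

Every entry tends to $b(1)$ as $N\to\infty$. By Step 2, the limits are the probabilities of the stationary Markov renewal process with kernel $w$. By Lemma A.2, the strings obtained by repeating a growing central window converge to the string of $F$. The latter therefore has this law of blocks, with independent standard exponential jump sizes.

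Measured by the vertical distance travelled, blocks arrive as a Poisson process. Ordinary steps of length $\ell$ have rate $a_\ell$, and plateaus of length $\ell$ have rate $b_\ell$. After the shift by $U$, we obtain a staircase with $k=b(1)$, $\psi(s)=1-a(e^{-s})$ and $\varphi(s)=b(e^{-s})$. Equation (2.6) gives the hyperbolic parametrization. Since $\tanh\theta=\varphi/\psi$ is a Laplace transform, $\theta$ decreases in $s$.

*Step 4: Varying the radius.* In the integral for $a_\ell$, substitute $y_i=\lambda-u_i$. The integrand no longer depends on $\lambda$, and the domain becomes $(0,2\lambda)^{\ell-1}$. On the face $y_j=2\lambda$, we have $u_j=-\lambda$, so the integrand factorizes as in Step 1. Therefore

$$\partial_\lambda\frac{a_\ell}{\ell}=2\sum_{j=1}^{\ell-1}\frac{b_j}{j}\,\frac{b_{\ell-j}}{\ell-j}.$$

With $\tilde b(x)=\sum_\ell b_\ell x^\ell/\ell$, this reads $\partial_\lambda a=4b\tilde b$. On the other hand, $\partial_\lambda a=-b\,\partial_\lambda\theta$. Hence $\partial_\lambda\theta=-4\tilde b(e^{-s})<0$, and differentiation in $s$ gives (2.3). □

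### 2.4 The Law of the Denoised Brownian Path

Consider the boundary value problem

$$\Theta''+\frac{\Theta'}r=\sinh\Theta\ \text{ on }(0,\infty),\qquad\Theta(\infty)=0,\qquad\Theta(r)=-\tfrac23\log r+O(1)\ \text{ as }r\downarrow0.\tag{2.7}$$

It has at most one solution. Indeed, the absolute difference of two solutions is a bounded convex function of $\log r$ that vanishes at $+\infty$. By the connection formula of McCoy, Tracy and Wu [17] (see also [21, Section 1] with $n=2$), a solution exists and satisfies

$$\lim_{r\downarrow0}r^{2/3}e^{\Theta(r)}=4\,\Gamma(2/3)^2/\Gamma(1/3)^2.\tag{2.8}$$

**Theorem 2.5.** *The derivative of the $1$-string of $I$ is a $(\psi,\varphi)$-staircase with $k=\kappa$ and*

$$\psi(s)=\sqrt{2s}\,\cosh\Theta(r),\qquad\varphi(s)=\sqrt{2s}\,\sinh\Theta(r),\qquad r=\tfrac4{\sqrt3}(2s)^{3/4}.$$

*In particular, the heights of typical cycles are independent exponential variables with mean $1/\kappa$, and local extremes have intensity $\mathbf ED_S(0)=\kappa^2$.*

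*Proof.* For $\delta>0$, put $c=\sqrt{2/\delta}$. Let $B_\delta$ vanish at $0$ and jump by $\xi_i/c$ at time $\delta(i+U)$. Then $\mathbf EB_\delta(t)^2=|t|$. Fix $\lambda$, and let $S_\delta$ be the $\lambda$-string of $I_\delta=\int_0^\cdot B_\delta$. By Donsker's theorem and Lemma A.2, $S_\delta$ converges in law to the $\lambda$-string of $I$ as $\delta\downarrow0$.

By Proposition 2.4, $S_\delta'$ is a staircase with $\psi_\delta=\omega_\delta\cosh\theta_\delta$ and $\varphi_\delta=\omega_\delta\sinh\theta_\delta$, where

$$\omega_\delta^2=\frac{2(1-e^{-\delta s})}{\delta},\qquad\theta_\delta(\lambda,s)=\theta(c\lambda/\delta,\delta s),\qquad\partial_s\partial_\lambda\theta_\delta=4\omega_\delta\sinh\theta_\delta.\tag{2.9}$$

Since $1-\varphi_\delta/\psi_\delta=\omega_\delta^2/(\psi_\delta(\psi_\delta+\varphi_\delta))$, the mean cycle duration is $k_\delta^{-2}$. Consequently, $D_\delta:=D_{S_\delta}(0)$ satisfies

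$$\mathbf ED_\delta=k_\delta^2,\qquad\mathbf E[D_\delta;\,D_\delta\ge1/\eta]=k_\delta^2\,\mathbf P(\ell_\delta\le\eta)\quad\text{for }\eta>0.\tag{2.10}$$

*Step 1: Compactness.* Lemma A.1 gives

$$\mathbf P(D_\delta>2/\eta)\le\mathbf P\Big(\int_{-\eta}^\eta|B_\delta|\ge\lambda\Big)\le2\eta^{3/2}/\lambda.$$

So the $D_\delta$ are uniformly integrable, and $k_\delta$ is bounded above.

For a lower bound, take $T$ large and then $\delta$ small. With probability at least $1/2$, the unit second differences of $I_\delta$ within $[0,T]$ include one above $4\lambda$ and one below $-4\lambda$. Then $S_\delta''$ takes both signs, and $[0,T]$ contains a plateau. Thus $Tk_\delta^2\ge1/2$.

Finally, the nonnegative quantities $\psi_\delta-k_\delta$ and $k_\delta-\varphi_\delta$ have sum $\omega_\delta e^{-\theta_\delta}\le\sqrt{2s}$. Hence $\Xi_\delta(1)$ and $\ell_\delta$ are tight.

*Step 2: The limit is a staircase.* Along a subsequence, $(k_\delta,\psi_\delta,\varphi_\delta)$ converges pointwise to a triple $(k,\psi,\varphi)$ as in Definition 2.3. The limiting plateau length is positive by (2.10) and uniform integrability. Moreover, $\psi^2-\varphi^2=2s$.

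This identity has two consequences. First, $\psi$ is unbounded, so the limiting subordinator is strictly increasing. The inverse subordinators, and with them the cycles, therefore converge in law. Second, the limiting mean cycle duration is $k^{-2}=\lim k_\delta^{-2}$. So the length-biased cycles converge too.

The derivative of the $\lambda$-string of $I$ is thus a $(\psi,\varphi)$-staircase. Its plateau intensity and typical plateau length determine $k$ and $\varphi$, and hence $\psi$. The limit is therefore independent of the subsequence.

*Step 3: Identification.* We have shown that $\theta_\delta$ converges pointwise to a function $\theta_0(\lambda,s)$. By monotonicity, the convergence is locally bounded. Hence (2.9) gives, in the sense of distributions,

$$\partial_s\partial_\lambda\theta_0=4\sqrt{2s}\,\sinh\theta_0.$$

The function $\tanh\theta_0(\lambda,\cdot)$ is the Laplace transform of the cycle duration. By Brownian scaling, it depends only on $\lambda^{2/3}s$. So $\theta_0=\Theta(r)$ for a smooth function $\Theta$, where $r^2=\frac{16}3\lambda(2s)^{3/2}$. The chain rule turns the last display into $\Theta''+\Theta'/r=\sinh\Theta$.

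Now take $\lambda=1$. Then $\sinh\Theta\le k/\sqrt{2s}\to0$ as $s\to\infty$, whereas $\sqrt{2s}\,e^\Theta=\psi+\varphi\to2k$ as $s\downarrow0$. Since $\sqrt{2s}=(3r^2/16)^{1/3}$, the function $\Theta$ solves (2.7). Equation (2.8) and the duplication formula give

$$k=(3/2)^{1/3}\,\Gamma(2/3)^2/\Gamma(1/3)^2=\kappa.\qquad\square$$

## 3 Exact Asymptotics and State Recovery

We return to model (1.1), with a fixed deterministic signal $\mu$ extended by zero outside $[0,1]$. Put

$$I_{t,h}(u)=h^{-3/2}\int_t^{t+hu}\big(\mu(v)-\mu(t)\big)\,\mathrm dv.$$

**Definition 3.1.** The signal is *locally Brownian* with measurable volatility $\tau\colon(0,1)\to(0,\infty)$ if, for $U$ uniform on $(0,1)$ and independent of $I$,

$$(U,I_{U,h})\xrightarrow{d}(U,\tau(U)I)\quad\text{as }h\downarrow0.$$

Here $C(\mathbb R)$ carries the topology of locally uniform convergence.

Examples are given in Section 4. Let $K_n$ be the number of interior local extremes of $\hat\mu_n$, and let $V_n=\lambda_n^{-1/3}(\hat\mu_n-\mu)$. Write $f_Z(z)\propto(1-z^2)^{-2/3}$ for the density of $Z$.

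**Theorem 3.2.** *Let $\mu$ be locally Brownian with volatility $\tau$, and let $1\le p<\infty$. Then the following assertions hold as $n\to\infty$.*

*a) For every bounded continuous $\Phi$,*

$$\int_0^1\Phi\big(t,Z_n(t),V_n(t)\big)\,\mathrm dt\xrightarrow{\mathbf P}\int_0^1\mathbf E\,\Phi\big(t,Z,\tau(t)^{2/3}V\big)\,\mathrm dt.$$

*b) The weak error has the limit law*

$$\sqrt n\,\|\hat\mu_n-\mu\|_{-1,p}\xrightarrow d\sigma\Big(\int_0^1\!\!\int_{-1}^1|W(t)+Cz|^pf_Z(z)\,\mathrm dz\,\mathrm dt\Big)^{1/p}.$$

*c) Suppose in addition that, for some $q\in[1,\infty)$ and $c_\mu<\infty$,*

$$\|\mu(\cdot+u)-\mu\|_{L^q(0,1-u)}\le c_\mu u^{1/2}\quad\text{for }0<u<1.\tag{3.1}$$

*Then $\lambda_n^{2/3}K_n\xrightarrow{\mathbf P}\kappa^2\int_0^1\tau^{2/3}$. If $p<3q/2$, then also*

$$\lambda_n^{-p/3}\|\hat\mu_n-\mu\|_{L^p}^p\xrightarrow{\mathbf P}m_p\int_0^1\tau^{2p/3}.$$

*Proof.* All quantities are functions of $W_n$. By the theorems of Donsker and Skorokhod, we may assume that $W_n\to W$ uniformly, and argue for a fixed realization.

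Let $h_n=\lambda_n^{2/3}$ and

$$F_{n,t}(u)=\lambda_n^{-1}\big(Y_n(t+h_nu)-Y_n(t)-h_nu\,\mu(t)\big).$$

Replacing $Y_n(t+h_nu)$ by $S_n(t+h_nu)$ gives a $1$-string for $F_{n,t}$. Its value and slope at zero are $Z_n(t)$ and $V_n(t)$. By equicontinuity of $(W_n)$, we have $F_{n,t}(u)-I_{t,h_n}(u)\to0$ uniformly in $t$ and bounded $u$ with $t+h_nu\in[0,1]$.

Apply Skorokhod's representation to Definition 3.1. By Lemma A.2, the rescaled strings at a uniform point converge to the $1$-string of $\tau(U)I$, and so do their slopes at zero.

Their plateau functions at zero converge as well. Indeed, by Theorem 2.2 and Lemma 2.1, the origin lies strictly between two consecutive contact points of the limit, and the limit is not affine near either of them. The approximating strings must then bend near both points, on the same walls as the limit. They are eventually affine on every compact interval between these points.

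Since $\tau I\overset d=I(\tau^{2/3}\,\cdot)$ for constant $\tau$, we conclude that

$$\big(U,Z_n(U),V_n(U),h_nD_{S_n}(U)\big)\xrightarrow d\big(U,Z,\tau(U)^{2/3}V,\tau(U)^{2/3}D_S(0)\big).\tag{3.2}$$

This proves a). Taking $\Phi=|W(t)+Cz|^p$, for $|z|\le1$, and using (1.2) proves b).

For c), take $n$ so large that $h_n\le1/2$ and $Y_n-M$ oscillates by less than $\lambda_n/2$ on intervals of length $2h_n$. Let $0<\eta\le1$. Apply Lemma A.1 with $\delta=\eta h_n$ and $m=\mu(t)$. It shows that $|V_n(t)|$ and $h_nD_{S_n}(t)$ are at most $2/\eta$ unless

$$\int_{[t-\eta h_n,\,t+\eta h_n]\cap[0,1]}|\mu(v)-\mu(t)|\,\mathrm dv\ge\lambda_n/2.$$

By (3.1) and Minkowski's inequality, the left-hand side has $L^q(\mathrm dt)$-norm at most $2c_\mu\eta^{3/2}\lambda_n$. The exceptional set therefore has measure at most $(4c_\mu)^q\eta^{3q/2}$.

Hence $h_nD_{S_n}$ is uniformly integrable, and so is $|V_n|^p$ for $p<3q/2$. As $K_n=\int_0^1D_{S_n}$, the claim follows from (3.2) and Theorems 2.2 and 2.5. □

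For $p=2$, the limit in b) is $\sigma(\|W\|_{L^2}^2+\frac35C^2)^{1/2}$. Let $\vartheta$ be a quantile of $\|W\|_{L^2}$. For each fixed locally Brownian signal, the confidence radius $\sigma n^{-1/2}(\vartheta+C)$ of [11, Corollary 2.6] can thus be replaced by the asymptotically exact radius $\sigma n^{-1/2}(\vartheta^2+\frac35C^2)^{1/2}$, whatever the volatility.

We now turn to the state. We consider plug-in recovery by a fixed map, such as $\mathcal A^{-1}$, without the Tikhonov term used in [11]. Differentiation is understood as an isometry from $L^p$ onto $W^{-1,p}$.

**Theorem 3.3.** *Let $1\le p<\infty$ and let $\mathscr X$ be a Banach space. Suppose $\mathcal G\colon W^{-1,p}\to\mathscr X$ is continuous, and Fréchet differentiable at $\mu$ with compact derivative $\mathcal K$. Put $\hat x_n=\mathcal G(\hat\mu_n)$ and $x=\mathcal G(\mu)$.*

*a) If $\mu$ is locally Brownian, then $\sqrt n(\hat x_n-x)\xrightarrow d\sigma\mathcal KW'$.*

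*b) If $\mu$ has a nonzero derivative almost everywhere, then*

$$\sqrt n(\hat x_n-x)\xrightarrow d\sigma\mathcal KW'+C\sigma\,\mathcal K(\operatorname{sign}\mu')'.$$

*Proof.* Again assume that $W_n\to W$ uniformly. By (1.2),

$$\sqrt n(\hat x_n-x)=\sigma\mathcal KW'+C\sigma\,\mathcal KZ_n'+o(1).$$

In case a), the bound $|Z_n|\le1$, Equation (3.2) and $\mathbf EZ=0$ imply that $Z_n\to0$ weakly in $L^p$. By compactness, $\mathcal KZ_n'\to0$ in norm.

In case b), fix $t\in(0,1)$ with $\mu'(t)\ne0$, and define $F_{n,t}$ using $h_n=\lambda_n^{1/2}$. It converges locally uniformly to $F(u)=\mu'(t)u^2/2$, whose $1$-string is $F+\operatorname{sign}\mu'(t)$. By Lemma A.2, $Z_n(t)\to\operatorname{sign}\mu'(t)$. Dominated convergence finishes the proof. □

## 4 Examples and Applications

### 4.1 Signals Driven by White Noise

The next result is a path-valued form of the almost sure oscillation theorems of Azaïs and Wschebor [1].

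**Proposition 4.1.** *Let $\mu(t)=g(t)+\int_0^t\tau\,\mathrm dB$, where $\tau>0$ is progressively measurable and $\int_0^1\tau^2<\infty$ almost surely. Suppose the paths of $g$ are bounded and measurable, with $g(t+u)-g(t)=o(|u|^{1/2})$ at almost every $t$. Then almost every path of $\mu$ is locally Brownian with volatility $\tau$.*

*Proof.* By the Dambis–Dubins–Schwarz theorem, $\mu=g+\tilde B\circ Q$, where $Q(t)=\int_0^t\tau^2$ and $\tilde B$ is a Brownian motion, which we extend to $\mathbb R$. Put $\tilde B_{s,h}(u)=h^{-1/2}(\tilde B(s+hu)-\tilde B(s))$. We claim that, almost surely,

$$\int f(s)\,\Phi(\tilde B_{s,h})\,\mathrm ds\to\mathbf E\Phi(B)\int f\quad\text{as }h\downarrow0\tag{4.1}$$

for all $f\in L^1(\mathbb R)$ and all bounded continuous $\Phi$.

Let $f$ be the indicator of a rational interval. Let $\Phi$ belong to a countable convergence-determining family of functionals, each depending on a bounded time window. The integral then has the stated mean and variance $O(h)$. The Borel–Cantelli lemma gives convergence along $h=j^{-2}$. Intermediate values of $h$ only rescale the paths by factors tending to one, which preserves weak convergence. Density in $L^1$ now proves (4.1).

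Fix a path. Since $Q'>0$ almost everywhere, $Q(U)$ has a density. By (4.1), the triple $(U,\tau(U),\tilde B_{Q(U),h})$ therefore converges in law, and the last component of the limit is an independent Brownian motion. Moreover, $(Q(t+hu)-Q(t))/h\to\tau(t)^2u$ locally uniformly in $u$ for almost every $t$. The contribution of $g$ vanishes by assumption. Composition and integration give Definition 3.1. □

The function $g$ may be any of the piecewise Hölder signals admitted in [11]. If $\tau$ is constant and $g$ is Lipschitz, then (3.1) holds almost surely for every finite $q$, because it does so for Brownian paths [19]. This covers the Ornstein–Uhlenbeck process, which solves the groundwater equation [11, (4.1)] when the coefficients are constant and the forcing is white noise. For almost every such signal,

$$n^{1/3}\|\hat\mu_n-\mu\|_{L^2}^2\xrightarrow{\mathbf P}\kappa\,(C\sigma\tau^2)^{2/3},\qquad n^{-1/3}K_n\xrightarrow{\mathbf P}\kappa^2\Big(\frac{\tau}{C\sigma}\Big)^{2/3}.$$

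### 4.2 A Simply Supported Beam

In normalized units, the deflection in [11, Section 4.2] solves $x^{(4)}=\mu$, with $x=x''=0$ at both ends. The solution operator is bounded from $W^{-1,2}$ to $W^{3,2}$, and hence compact into $W^{2,2}$. So Theorem 3.3 applies.

Suppose the load is smooth, with positive derivative before an interior point $t_0$ and negative derivative after it. To first order, the taut string then adds a fictitious point load $-2C\sigma n^{-1/2}$ at $t_0$. If a Brownian component of any fixed positive amplitude is added to the load, this bias disappears for almost every path. The recovered deflection then has the same centred Gaussian limit as the one computed from unsmoothed data.

## 5 Conclusions

We determined the law of the taut string around integrated Brownian motion. A shooting argument gave its position and slope at one point, and a factorization for Laplace random walks led to the law of the entire denoised path. For locally Brownian signals, these results turn the error bound of [11] into a limit theorem, and they show that the root-$n$ bias averages out under recovery maps with compact derivative. The statistical statements hold for each fixed signal. We do not claim uniformity over signal classes or rates of convergence to the limits.

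## A The Double Obstacle Problem on the Line

A string on $[0,1]$ is called *pinned* if it agrees with $F$ at both endpoints.

**Lemma A.1.** *Let $S$ be a $\lambda$-string for $F$ on an interval $J$, let $t$ be an interior point, and let $\delta>0$. Assume either that $[t-\delta,t+\delta]\subset J$, or that $S$ is pinned on $J=[0,1]$ and $\delta\le1/2$. If $F(u)-mu$ oscillates by less than $\lambda$ on $J_0=[t-\delta,t+\delta]\cap J$, then*

$$|S'(t)-m|\le2\lambda/\delta\quad\text{and}\quad D_S(t)\le2/\delta.$$

*Proof.* We may assume $m=0$. Write $F(J_0)=[a,b]$, so that $b-a<\lambda$. Within $J_0$, the string is locally convex wherever $S\ge a$, and locally concave wherever $S\le b$.

For the slope bound, we may assume by symmetry that $v=S'(t)>0$. If $S(t)\ge a$, then $S$ has slope at least $v$ throughout the part of $J_0$ to the right of $t$. If $S(t)\le b$, the same holds to the left of $t$.

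One of these statements applies on an interval of full length $\delta$. Indeed, if $S(t)>b$, the string cannot reach a pinned right endpoint within $J_0$. If $S(t)<a$, it cannot reach a pinned left endpoint. Otherwise both statements apply, and at least one side has full length. Since $a-\lambda\le S\le b+\lambda$, we get $v\delta\le b-a+\lambda<2\lambda$.

Across a plateau, $S-F$ changes by $2\lambda$. If a plateau containing $t$ has length $\ell\le\delta$, it follows that $2\lambda\le2\lambda\ell/\delta+\lambda$. Thus $\ell\ge\delta/2$. □

**Lemma A.2.** *Suppose $F\in C(\mathbb R)$ is not within bounded distance of an affine function. Then it has exactly one $\lambda$-string $S$ on $\mathbb R$. Let $F_j\to F$ locally uniformly, and let $S_j$ be $\lambda$-strings for $F_j$ on intervals that eventually contain every compact set. Then $S_j\to S$ locally uniformly, and $S_j'(t)\to S'(t)$ wherever $S$ is differentiable.*

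*Proof.* Let $S$ and $\tilde S$ be two strings. Where $S>\tilde S$, the first is locally convex and the second locally concave. So $(S-\tilde S)^+$ is convex on $\mathbb R$. Being bounded, it is constant. A positive constant would make $S$ both convex and concave, contrary to the assumption on $F$. By symmetry, $S=\tilde S$.

By Lemma A.1, the $S_j$ are eventually uniformly Lipschitz on each compact set. Every locally uniform subsequential limit is a $\lambda$-string for $F$: strict separation from a wall persists for large $j$, and convexity and concavity pass to the limit. This proves convergence. Applied to the shortest paths for polygonal approximations of $F$ on $[-j,j]$, it also proves existence.

Near any given point, the $S_j$ are eventually all convex or all concave. Their derivatives therefore converge wherever $S$ is differentiable. □
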